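# Gradient Noise Switches Off Compressed Gradient Tracking: Tight Lower Bounds for BEER

Claude

*Autonomous unpublished manuscript*

## Abstract

The BEER algorithm of Zhao et al. (2022) uses gradient tracking to remove the term $(G/T)^{2/3}$ from the rate of compressed decentralized nonconvex optimization, where $G$ measures data heterogeneity and $T$ counts communication rounds. We prove that stochastic gradients bring this term back. Noise fills the compressed messages and hides the differences between clients. For noise variance $\sigma^2$, batch size $b$ and compression parameter $\alpha$, the heterogeneity that can be hidden is of order $\sigma/\sqrt{\alpha b}$ for top-$k$ sparsification, and $\sigma/(\alpha\sqrt b)$ for general contractive compressors. Matching upper bounds determine the best rate of BEER over all stable constant step sizes, on every circulant network. It follows that the published stochastic guarantee for BEER is false as stated, and that top-$k$ is slower than random-$k$ in the worst case. The upper bounds also show that BEER has linear speedup with batch size one.

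**Keywords:** decentralized nonconvex optimization, communication compression, gradient tracking, lower bounds.

## 1 Introduction

In decentralized learning, $n$ clients connected by a network solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where only client $i$ can sample gradients of $f_i$. When messages are compressed, methods such as CHOCO-SGD (Koloskova et al., 2020a) pay a term of order $(G/T)^{2/3}$ for differences between the clients. BEER (Zhao et al., 2022) avoids it by also communicating a compressed estimate of the global gradient. With exact gradients its rate is $O(1/(\alpha\rho^3T))$, where $\rho$ is the spectral gap.

For stochastic gradients, Zhao et al. state that batches of size $\sigma^2/(\alpha\epsilon^2)$ preserve this rate down to gradient norm $\epsilon$, and they ask for a better gradient complexity. They also report that top-$k$ works much less well than random dithering, a difference their theory does not capture. This paper determines how far the stochastic guarantee can be improved. The answer depends on the compressor through more than $\alpha$.

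### 1.1 Our contributions

Let $\chi\le2/\rho$ denote the condition number of the network (Section 2.1).

1. **Lower bounds on the noise floor.** We construct convex problems on which BEER starts at a minimizer and is driven away from it (Theorem 4.1). The squared gradient norm can be of order $\sigma^2/(\alpha b)$ with top-$k$, and $\sigma^2/(\alpha^2b)$ with another contractive compressor. Neither floor decreases with $n$. The second one disproves Theorem 4.2 of Zhao et al. (Corollary 4.2).
2. **The exact rate.** Both floors are tight (Theorem 4.3). We determine the optimally tuned rate up to absolute constants (Theorem 4.5 and Table 1).
3. **A separation between compressors.** To keep its noiseless round complexity, BEER needs batches of order $\sigma^2/(\alpha\epsilon^2)$ with top-$k$, and $\sigma^2/(\alpha^2\epsilon^2)$ in general. With random-$k$ or random dithering, $\sigma^2/\epsilon^2$ suffices.

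| Algorithm | Compressor | Communication rounds |
|---|---|---|
| BEER (Zhao et al., 2022) | contractive | $O\big(\frac1{\alpha\rho^3\epsilon^2}\big)$, stated for $b\gtrsim\frac{\sigma^2}{\alpha\epsilon^2}$ |
| MoTEF (Islamov et al., 2024) | contractive | $O\big(\frac{s^2}{n\epsilon^4}+\frac{s}{\alpha\rho^{5/2}\epsilon^3}+\frac1{\alpha\rho^3\epsilon^2}\big)$ |
| BEER (this paper) | scaled unbiased | $O\big(\frac{s^2}{n\epsilon^4}+\frac{\chi s}{\alpha\epsilon^3}+\frac\chi{\alpha\epsilon^2}\big)$ |
| BEER (this paper) | top-$k$ | $\Theta\big(\frac{s^2}{n\epsilon^4}+\frac{\chi s}{\alpha^{3/2}\epsilon^3}+\frac\chi{\alpha\epsilon^2}\big)$ |
| BEER (this paper) | contractive | $\Theta\big(\frac{s^2}{n\epsilon^4}+\frac{\chi s}{\alpha^{2}\epsilon^3}+\frac\chi{\alpha\epsilon^2}\big)$ |

*Table 1: Rounds needed to reach mean squared gradient norm $\epsilon^2$, with $s=\sigma/\sqrt b$. Smoothness and initialization constants are omitted. The last two rows hold under the hypotheses of Theorem 4.5.*

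### 1.2 Related works

**Compressed decentralized stochastic methods.** Yan et al. (2023) analyze a compressed tracking method with constant batch size but without linear speedup. Islamov et al. (2024) obtain linear speedup by adding momentum to BEER, which they list as needing large batches. Our results show that linear speedup does not require momentum. Together with their bound, our lower bound shows that momentum does improve the power of $\alpha$ on well-connected networks. Alghunaim and Yuan (2026) obtain linear speedup for compressed exact diffusion, which does not communicate a tracker.

**Lower bounds.** The closest result is due to Fatkhullin et al. (2023). On a two-dimensional example, they show that an idealized stochastic version of the error feedback method EF21 has a floor of order $\sigma^2/b$. Their bound involves no network and does not grow as $\alpha\to0$. Koloskova et al. (2020b) show that heterogeneity slows decentralized SGD without tracking, and our examples force BEER to have the same bias. The algorithm-independent bounds of Lu and De Sa (2021) and Huang et al. (2022) contain no $\epsilon^{-3}$ term. Berg Thomsen et al. (2026) give tight rates for error feedback on strongly convex problems with a server. To our knowledge, no earlier lower bound determines how compression amplifies noise in gradient tracking.

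**Analysis of gradient tracking.** Our upper bound is a small-gain argument in the style of Nedić et al. (2017). Without compression, Koloskova et al. (2021) and Alghunaim et al. (2026) sharpen the network dependence. In online learning, Yang et al. (2026) also treat compression errors as inputs to a linear gossip recursion.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. For $Z\in\mathbb R^{d\times n}$, let $\bar z=Z\mathbf 1/n$ and $Z_\perp=Z-\bar z\mathbf 1^\top$. Unless stated otherwise, $c$, $C$ and the order symbols involve only absolute constants.

## 2 Problem Setup

### 2.1 Decentralized optimization

**Assumption 2.1 (Mixing matrix).** $W\in[0,1]^{n\times n}$, with $n\ge2$, is symmetric and doubly stochastic, and has spectral gap $\rho>0$.

Let $0=\nu_1<\nu_2\le\dots\le\nu_n$ be the eigenvalues of $I-W$, and set $\chi=\nu_n/\nu_2\le2/\rho$.

The upper bounds hold for every such $W$. The lower bounds hold for every *circulant* $W$, meaning that $w_{ij}$ depends only on $i-j \bmod n$. Rings and complete graphs with uniform weights are examples. Every value $\chi=1/\rho$ occurs for each even $n\ge4$: take $w_{ij}=(1+(1-\rho)(-1)^{i-j})/n$.

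### 2.2 Compression operators

**Definition 2.2.** Let $\alpha\in(0,1]$. A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is

- *contractive*, written $\mathcal C\in\mathcal A_\alpha$, if $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\alpha)\|x\|^2$ for all $x$;
- *non-overshooting*, written $\mathcal C\in\mathcal N_\alpha$, if in addition $\mathbb E\|\mathcal C(x)\|^2\le\mathbb E\langle x,\mathcal C(x)\rangle$ for all $x$;
- *scaled unbiased*, written $\mathcal C\in\mathcal U_\alpha$, if $\mathbb E\,\mathcal C(x)=\alpha x$ and $\mathbb E\|\mathcal C(x)\|^2\le\alpha\|x\|^2$ for all $x$.

Then $\mathcal U_\alpha\subset\mathcal N_\alpha\subset\mathcal A_\alpha$. Zhao et al. work with $\mathcal A_\alpha$, and conditions of the second type appear in Beznosikov et al. (2020). Appendix A gives examples. Each call to $\mathcal C$ uses fresh randomness.

### 2.3 Assumptions on functions

**Assumption 2.3 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

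**Assumption 2.4 (Bounded variance).** Given the past, gradient samples are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 2.5 (Initial point).** The method starts at $0$, where $f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le B^2$.

Heterogeneity is unrestricted away from the initial point. For batch size $b$, put $s=\sigma/\sqrt b$. The *noise level* of a compressor class is
$$\zeta=s\ \text{ for }\mathcal U_\alpha,\qquad \zeta=\frac s{\sqrt\alpha}\ \text{ for }\mathcal N_\alpha,\qquad \zeta=\frac s\alpha\ \text{ for }\mathcal A_\alpha.\tag{1}$$

## 3 The BEER Algorithm

The columns of $X^t,V^t\in\mathbb R^{d\times n}$ are the clients' models and gradient trackers. Neighbors see only their surrogates $H^t$ and $G^t$. Let $\nabla F(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$, and let $S^t$ be the minibatch estimate of $\nabla F(X^t)$. With step size $\eta$, mixing step size $\gamma$ and $\Gamma=\gamma(I-W)$, BEER iterates
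$$
\begin{aligned}
X^{t+1}&=X^t-H^t\Gamma-\eta V^t, & H^{t+1}&=H^t+\mathcal C(X^{t+1}-H^t),\\
V^{t+1}&=V^t-G^t\Gamma+S^{t+1}-S^t,\quad & G^{t+1}&=G^t+\mathcal C(V^{t+1}-G^t),
\end{aligned}
$$
where $\mathcal C$ acts on each column. We take $X^0=H^0=G^0=0$. As the analysis of Zhao et al. requires (their Lemma B.3), $V^0=S^0$, and each $S^t$ is drawn once and reused.

We use their error measure, together with two abbreviations:
$$\mathcal E_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2,\qquad \delta=\gamma\nu_2,\qquad\beta=\gamma\nu_n.$$

## 4 Lower Bounds and Matching Guarantees

### 4.1 The noise floor

**Theorem 4.1 (Noise floor).** There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $W$ be circulant, $\sigma>0$, $\alpha\le\alpha_0$, $0<\beta\le4\alpha$, $\eta>0$, and $T\ge C\big(\frac1{\eta L}+\frac1\delta\big)$. Consider either of two cases.

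- (a) $\mathcal C$ is top-$k$ with $k=\alpha d\ge C\log(nT)$, and $\zeta=\sigma/\sqrt{\alpha b}$.
- (b) $\mathcal C$ is a suitable deterministic member of $\mathcal A_\alpha$ in a suitable dimension, and $\zeta=\sigma/(\alpha\sqrt b)$.

In each case there are convex $L$-smooth functions $f_i$ and Gaussian noise satisfying Assumption 2.4 such that $0$ minimizes $f$, $\|\nabla f_i(x)\|\le\zeta$ for all $i$ and $x$, and
$$\mathcal E_T\ge c\,\zeta\min\Big\{1,\frac{\eta L}\delta\Big\}.$$

Theorem 4.2 of Zhao et al. asserts that, for suitable absolute constants, the choice $\gamma=c_\gamma\alpha\rho$ and $\eta=c_\eta\gamma\rho^2/L$ gives
$$\mathcal E_T^2\le\frac{2(\Phi_0-\Phi_T)}{\eta T}+\frac{36c_4\sigma^2}{c_\gamma b\alpha L}\tag{2}$$
for all $\mathcal C\in\mathcal A_\alpha$. Here $\Phi_t\ge0$ is the expected function gap plus a weighted sum of the second moments of $H^t-X^t$, $G^t-V^t$, $X^t_\perp$ and $V^t_\perp$.

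**Corollary 4.2.** No choice of absolute constants makes (2) valid, even for two clients.

*Proof.* Take $W=\frac12\mathbf 1\mathbf 1^\top$ and $L=\sigma=b=1$, so that $\rho=\nu_2=1$. For small $\alpha$, apply Theorem 4.1(b) with the parameter $\max\{1,c_\gamma\}\alpha$. The resulting compressor lies in $\mathcal A_\alpha$. For every large $T$ we obtain an instance with $\mathcal E_T^2\ge c'/\alpha^2$, where $c'>0$ depends only on $c_\gamma$ and $c_\eta$. On these instances $\Phi_0$ is bounded independently of $T$. Letting $T\to\infty$ in (2) gives $c'/\alpha^2\le36c_4/(c_\gamma\alpha)$, which fails for small $\alpha$. ∎

The gap in the original proof is in the final summation, where the noise term of each round is not divided by $\eta/2$. This does not affect their results for exact gradients.

### 4.2 A matching upper bound

**Theorem 4.3 (Convergence for every batch size).** Suppose Assumptions 2.1 and 2.3–2.5 hold. Let $\mathcal C$ lie in one of the three classes, with $\zeta$ given by (1). If $\beta\le\alpha/16$ and $\eta L\le\delta/16$, then
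$$\mathcal E_T^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{nb}+C\Big(\frac{\eta L}\delta\Big)^2\Big(\zeta^2+\frac{B^2}{\delta T}\Big).$$

So both floors of Theorem 4.1 are tight.

The theorem also gives a simple repair of the original batch size claim. If $\mathcal C\in\mathcal A_\alpha$, then $\mathcal C/2\in\mathcal N_{\alpha/2}$ (Appendix A). Halving every compressed message therefore makes $b\asymp\sigma^2/(\alpha\epsilon^2)$ sufficient for every contractive compressor. Damped surrogate updates are also used by Liao et al. (2021).

### 4.3 The exact rate

The restriction $\beta\le4\alpha$ in Theorem 4.1 excludes only unstable step sizes.

**Proposition 4.4 (Larger mixing steps diverge).** Let $W$ be circulant, let $\mathcal C$ be top-$k$ with $\alpha=k/d\le1/2$, and let $\beta>4\alpha$. Take $f_i\equiv0$. For every $\eta$, $b$ and $\sigma>0$ there is bounded noise satisfying Assumption 2.4 for which, with positive probability, $\|V^t\|$ grows exponentially and $(X^t)$ is unbounded.

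Define
$$\mathcal R_T=\sqrt{\frac{L\Delta\sigma^2}{nbT}}+\Big(\frac{L\Delta\chi\zeta}{\alpha T}\Big)^{2/3}+\frac{L\Delta\chi}{\alpha T}.$$

**Theorem 4.5 (Exact rate of BEER).** Let $W$ be circulant, $\alpha\le\alpha_0$ and $\sigma,\Delta>0$. Consider either

- (a) top-$k$ with $k=\alpha d\ge C\log(nT)$, and $\zeta=\sigma/\sqrt{\alpha b}$; or
- (b) the class $\mathcal A_\alpha$ in all dimensions, and $\zeta=\sigma/(\alpha\sqrt b)$.

Suppose that $\mathcal R_T\le L\Delta$ and $L\Delta+\zeta^2\le B^2\le L\Delta+\zeta^2\alpha T/\chi$. Then
$$\inf_{\eta>0,\ 0<\gamma\le4\alpha/\nu_n}\ \sup\ \mathcal E_T^2=\Theta(\mathcal R_T).$$
The supremum is over problems satisfying Assumptions 2.3–2.5 and, in case (b), over compressors. The upper bound holds on every network and for all three classes in (1).

The condition $\mathcal R_T\le L\Delta$ and the upper limit on $B$ both hold once $T$ is large. The lower limit on $B$ lets the class contain the hard instances.

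Solving $\mathcal R_T=\epsilon^2$ gives Table 1. The round complexity is $O(L\Delta\chi/(\alpha\epsilon^2))$ exactly when $\zeta=O(\epsilon)$, which gives the batch sizes in Section 1.1. For $b=1$, the first term of $\mathcal R_T$ dominates after a number of rounds of order
$$\frac{L\Delta}{\sigma^2}\cdot\frac{n^3\chi^4}{\alpha^6}\quad\text{for top-}k,\qquad\frac{L\Delta}{\sigma^2}\cdot\frac{n^3\chi^4}{\alpha^8}\quad\text{for }\mathcal A_\alpha .$$

### 4.4 Proof sketch

We split the coordinates into *signals*, which carry heterogeneous gradients and no noise, and *decoys*, which carry only noise. Suppose the tracker messages never contain a signal coordinate. On those coordinates $V^t$ is then just the local gradient, so BEER reduces to CHOCO-SGD and inherits its bias.

For top-$k$, noise on $4k$ decoys outranks every entry below about $s/\sqrt k$. There can be of order $d$ such entries, with total norm about $s/\sqrt\alpha$.

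A general compressor can hide more. The sample $S^t$ enters the tracker with a plus sign in one round and a minus sign in the next. The compressor can therefore align its error with part of the next increment. An error of norm $A$ then gains about $As$ in squared norm per round, while contractivity removes only $\alpha A^2$. These balance at $A\asymp s/\alpha$.

## 5 Conclusion

With stochastic gradients, BEER removes heterogeneity only down to a noise level set by the compressor. We determined this level, and the resulting rate, for top-$k$ and for the full contractive class. The lower bounds concern BEER with constant step sizes on circulant networks, and do not constrain other algorithms. For scaled unbiased compressors we prove only an upper bound, and the exact rate there remains open.

## A Examples of Compression Operators

**Scaled unbiased operators.** If $\mathbb E Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le\omega\|x\|^2$, then $Q/(1+\omega)\in\mathcal U_{1/(1+\omega)}$. This covers the scaled random dithering operator $\mathrm{gsgd}$ (Alistarh et al., 2017) used by Zhao et al. It also covers random-$k$, which keeps $k$ uniformly chosen coordinates and has $\alpha=k/d$.

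**Top-$k$.** This operator keeps the $k$ entries of largest magnitude, with ties broken arbitrarily. It satisfies $\|\mathcal C(x)\|^2=\langle x,\mathcal C(x)\rangle\ge\frac kd\|x\|^2$, so it lies in $\mathcal N_{k/d}$. On vectors supported on $d'\ge k$ fixed coordinates, it lies in $\mathcal N_{k/d'}$.

**Halving.** Let $\mathcal C\in\mathcal A_\alpha$. Convexity gives $\mathbb E\|x-\mathcal C(x)/2\|^2\le(1-\alpha/2)\|x\|^2$. Expanding the contraction inequality gives $\mathbb E\|\mathcal C(x)\|^2\le2\mathbb E\langle x,\mathcal C(x)\rangle$. Hence $\mathcal C/2\in\mathcal N_{\alpha/2}$.

## B Proof of Main Theorems

### B.1 Technical preparation

For a sequence of random matrices, write
$$\dot Z^t=Z^{t+1}-Z^t,\qquad\|Z\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|Z^t\|^2.$$
All iterates have finite second moments, by induction on $t$.

Let $\Xi^t=S^t-\nabla F(X^t)$ be the noise, and let $U^t=V^t-\Xi^t$. The tracker update gives
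$$U^t=\nabla F(X^t)-\sum_{j<t}G^j\Gamma.\tag{3}$$
Since $\Gamma\mathbf 1=0$,
$$\bar u^t=\tfrac1n\nabla F(X^t)\mathbf 1,\qquad\bar x^{t+1}=\bar x^t-\eta(\bar u^t+\bar\xi^t),\qquad\|\bar u^t-\nabla f(\bar x^t)\|\le\tfrac L{\sqrt n}\|X^t_\perp\|.\tag{4}$$

If $W$ is circulant, each nonzero eigenvalue of $I-W$ has a frequency $r\not\equiv0\pmod n$ such that $(\cos(2\pi ri/n+\vartheta))_{i=1}^n$ lies in its eigenspace for every $\vartheta$. Taking $\vartheta=0$, we fix $\phi\in\mathbb R^n$ with
$$\Gamma\phi=\delta\phi,\qquad\mathbf 1^\top\phi=0,\qquad|\phi_i|\le1,\qquad\|\phi\|^2\ge n/2.\tag{5}$$

The three noise levels come from the following inequality.

**Lemma B.1.** Let $p$ be fixed. Let $\xi$ have mean zero and $\mathbb E\|\xi\|^2\le s^2$, and be independent of the compressor's randomness. For each class in (1),
$$\mathbb E\|p-\mathcal C(p+\xi)\|^2\le(1-\alpha/2)\|p\|^2+8\alpha\zeta^2.$$

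*Proof.* Put $x=p+\xi$ and $y=\mathcal C(x)$. Then $\|p\|^2\le\mathbb E\|x\|^2\le\|p\|^2+s^2$.

For $\mathcal U_\alpha$, expanding the square gives $\mathbb E\|p-y\|^2\le(1-\alpha)\|p\|^2+\alpha s^2$.

For $\mathcal N_\alpha$, let $M=\mathbb E[2\langle x,y\rangle-\|y\|^2]$. The two defining inequalities give $M\ge\alpha\|p\|^2$ and $M\ge\mathbb E\|y\|^2$. Using $2\langle\xi,y\rangle\le2\|\xi\|^2+\|y\|^2/2$, we get
$$\mathbb E\|p-y\|^2=\|p\|^2-M+2\mathbb E\langle\xi,y\rangle\le\|p\|^2-M/2+2s^2.$$

For $\mathcal A_\alpha$, write $p-y=(x-y)-\xi$. Then $(\mathbb E\|p-y\|^2)^{1/2}\le\sqrt{1-\alpha}\,\|p\|+2s$. By Young's inequality, the square is at most $(1-\alpha/2)\|p\|^2+8s^2/\alpha$. ∎

### B.2 Bounds on the main errors

**Lemma B.2.** Let $Z^{t+1}=Z^t(I-\Gamma)+E^t\Gamma+D^t$ with $Z^0$ deterministic, and put $z=\|Z^0\|/\sqrt{nT}$. If $\beta\le1$, then
$$\|Z_\perp\|_T\le\frac z{\sqrt\delta}+\|E\|_T+\frac{\|D\|_T}\delta,\qquad\|\dot Z\|_T\le\sqrt\beta\,z+2\beta\|E\|_T+2\|D\|_T.\tag{6}$$
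Suppose moreover that $\beta\le\alpha/16$, that $E^0=Z^0$, and that for some $\zeta_0\ge0$,
$$\mathbb E\|E^{t+1}\|^2\le(1-\alpha/2)\,\mathbb E\|E^t+\dot Z^t\|^2+8\alpha n\zeta_0^2.$$
Then
$$\|E\|_T\le\frac{16}\alpha\|D\|_T+12\zeta_0+\frac{6z}{\sqrt\alpha},\qquad\|Z_\perp\|_T\le\frac2\delta\|D\|_T+12\zeta_0+\frac{3z}{\sqrt\delta}.\tag{7}$$

*Proof.* Multiply the recursion on the right by a unit eigenvector of $\Gamma$ with eigenvalue $g\in[\delta,\beta]$. This gives $y^{t+1}=(1-g)y^t+ge^t+d^t$. The sums $\sum_j(1-g)^j$ and $\sum_j(1-g)^{2j}$ are both at most $1/g$. In the $L^2$ norm over $t<T$ and the randomness, Young's convolution inequality therefore gives
$$\|y\|_{L^2}\le\|y^0\|/\sqrt g+\|e\|_{L^2}+\|d\|_{L^2}/g.$$
Combining the eigenvectors by Minkowski's inequality gives the first bound in (6). Multiplying by $g$ before combining gives $\|Z\Gamma\|_T\le\sqrt\beta z+\beta\|E\|_T+\|D\|_T$. The second bound follows from $\dot Z=-Z\Gamma+E\Gamma+D$.

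Next use $(1-\alpha/2)\|E+\dot Z\|^2\le(1-\alpha/4)\|E\|^2+(4/\alpha)\|\dot Z\|^2$ and sum over $t<T$. We obtain
$$\|E\|_T\le\frac4\alpha\|\dot Z\|_T+6\zeta_0+\frac{2z}{\sqrt\alpha}.$$
Substitute (6) and absorb the term $(8\beta/\alpha)\|E\|_T\le\|E\|_T/2$. This proves the first bound in (7). The second follows from (6) and $\delta\le\alpha/16$. ∎

**Lemma B.3.** Under the hypotheses of Theorem 4.3,
$$\|X-H\|_T\le\frac{16\eta}\alpha\|V\|_T,\qquad\|X_\perp\|_T\le\frac{2\eta}\delta\|V\|_T,\qquad\|V\|_T\le2\|\bar u\mathbf 1^\top\|_T+26\zeta+\frac{6B}{\sqrt{\delta T}}.$$

*Proof.* Apply Lemma B.2 with $Z=X$, $E=X-H$, $D=-\eta V$ and $z=\zeta_0=0$. This gives the first two bounds, and also $\|\dot X\|_T\le4\eta\|V\|_T$.

Now take $Z=U$, $E=U-G$ and $D^t=\nabla F(X^{t+1})-\nabla F(X^t)$. We have $E^{t+1}=P-\mathcal C(P+\Xi^{t+1})$, where $P=E^t+\dot U^t$ is determined before $\Xi^{t+1}$ is drawn. Lemma B.1, applied conditionally to each column, verifies the hypothesis with $\zeta_0=\zeta$. Since $\|D\|_T\le4\eta L\|V\|_T$,
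$$\|U_\perp\|_T\le\frac{8\eta L}\delta\|V\|_T+12\zeta+\frac{3B}{\sqrt{\delta T}}.$$
Insert this into $\|V\|_T\le\|\bar u\mathbf 1^\top\|_T+\|U_\perp\|_T+s$, and use $s\le\zeta$ and $8\eta L/\delta\le1/2$. ∎

### B.3 Proof of Theorem 4.3

By smoothness, (4), and independence of the clients' samples,
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\eta\,\mathbb E\langle\nabla f(\bar x^t),\bar u^t\rangle+\frac{\eta^2L}2\Big(\mathbb E\|\bar u^t\|^2+\frac{s^2}n\Big).$$
Expand the inner product by polarization, use the last part of (4), and sum over $t$:
$$\mathcal E_T^2\le\frac{2\Delta}{\eta T}+\frac{\eta Ls^2}n-(1-\eta L)\|\bar u\mathbf 1^\top\|_T^2+L^2\|X_\perp\|_T^2.$$
By Lemma B.3 and $\eta L\le\delta/16$,
$$L^2\|X_\perp\|_T^2\le\frac18\|\bar u\mathbf 1^\top\|_T^2+C\Big(\frac{\eta L}\delta\Big)^2\Big(\zeta^2+\frac{B^2}{\delta T}\Big).$$
Since $1-\eta L\ge1/8$, the theorem follows. ∎

### B.4 A blocked tracker causes a bias

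Fix a set $J$ of signal coordinates and numbers $\theta,\ell>0$. Put $A=\theta\sqrt{|J|}$, and let $\psi(y)$ be $\ell y$ clipped to $[-\theta,\theta]$. With $\phi$ from (5), define
$$f_i(x)=\sum_{l\in J}\Big[(1+\phi_i)\int_0^{x_l}\psi(y)\,dy-\theta\phi_ix_l\Big]+\langle p_i,x\rangle.\tag{8}$$
The vectors $p_i$ vanish on $J$ and sum to zero. The noise will also vanish on $J$.

Each $f_i$ is convex and $2\ell$-smooth, and its partial derivatives in $J$ have magnitude at most $3\theta$. The gradient of $f$ has entries $\psi(x_l)$ on $J$ and is zero elsewhere, so $0$ minimizes $f$.

**Lemma B.4.** There is an absolute constant $c_0\in(0,1/32]$ such that the following holds. Run BEER on (8), put $\kappa=\eta\ell/\delta$, and suppose that:

1. On a coordinate subspace containing all iterates, $\mathcal C$ lies in one of the three classes with parameter $a$. The corresponding noise level is at most $100A$, and $\|\nabla f_i(0)\|\le9A$ for all $i$.
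2. $\beta\le c_0a$, $\kappa\le c_0$ and $\eta\ell T\ge1$.
3. The event $\mathcal B$ that the rows $J$ of $G^0,\dots,G^{T-1}$ all vanish has probability at least $1-c_0^2$.

Then $\mathcal E_T\ge\kappa A/96$.

*Proof.* We may assume $\mathcal E_T\le\kappa A$. The constants $C$ below do not depend on $c_0$. Note that $\delta T\ge1/c_0$.

Apply Lemma B.3 with smoothness $2\ell$ and compression parameter $a$. By (4), $\|\bar u\mathbf 1^\top\|_T\le\mathcal E_T+4\kappa\|V\|_T$. Absorbing the last term and using $\delta\le c_0a$, we get
$$\|V\|_T\le CA,\qquad\ell\|X_\perp\|_T\le C\kappa A,\qquad\ell\|X-H\|_T\le Cc_0\kappa A.\tag{9}$$

Let $w=\mathbf 1_J/\sqrt{|J|}$ and $\pi(Z)=w^\top Z\phi/n$. Then $|\pi(Z)|\le\|Z_\perp\|/\sqrt n$. For a scalar process $y$, define
$$\langle y\rangle=\sum_{t=0}^{T-1}\frac{2(T-1-t)}{T(T-1)}\,\mathbb Ey^t,\qquad|y|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E(y^t)^2.$$
The weights sum to one and are at most $2/T$. Hence $\langle|y|\rangle\le2|y|_T$ and $\langle y^2\rangle\le2|y|_T^2$. If $y^0=0$, summation by parts gives $|\langle\dot y\rangle|\le4|y|_T/T$.

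**Step 1: the trackers disagree.** By (5) and (8),
$$\pi(\nabla F(X^t))=-\frac{A\|\phi\|^2}n+\frac1n\sum_i\phi_i(1+\phi_i)\,w^\top\nabla f(x_i^t)\le-\frac A2+2\|\nabla f(\bar x^t)\|+\frac{2\ell}{\sqrt n}\|X_\perp^t\|.$$
On $\mathcal B$, identity (3) gives $\pi(V^t)=\pi(\nabla F(X^t))$. Off $\mathcal B$, the two differ by at most $\|V^t\|/\sqrt n+3A$. By Cauchy–Schwarz and (9), for small $c_0$,
$$\langle\pi(V)\rangle\le-\frac A2+C\kappa A+CA\sqrt{\mathbb P(\mathcal B^c)}\le-\frac A4.$$

**Step 2: the models disagree.** The model update gives
$$\pi(\dot X)=-\delta\pi(X)+\delta\pi(X-H)-\eta\pi(V).$$
Multiply by $\ell/\delta$ and average. By Step 1 and (9), for small $c_0$,
$$\ell\langle\pi(X)\rangle\ge\frac{\kappa A}4-Cc_0\kappa A-\frac{C\kappa A}{\delta T}\ge\frac{\kappa A}8.\tag{10}$$

**Step 3: the average model is displaced.** Fix a time $t$ and a coordinate $l\in J$. In this coordinate, let $x_i$ be the clients' values, and put
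$$g=\psi(\bar x^t_l),\quad g^+=\psi(\bar x_l^{t+1}),\quad\mu=\frac1n\sum_i\phi_ix_i,\quad r^2=\frac1n\sum_i(x_i-\bar x_l^t)^2.$$
We claim that
$$\Big|\frac{g^+-g}{\eta\ell}+g+\ell\mu\Big|\le\frac{12}\theta\,(g^2+\ell^2r^2).\tag{11}$$
By (4), the average moves by $-\eta v$, where $v=\frac1n\sum_i(1+\phi_i)\psi(x_i)$ satisfies $|v|\le\theta$.

If $|g|\le\theta/2$, neither $g$ nor $g^+$ is clipped, because $\eta\ell\le1/2$. The left side of (11) then equals $|\frac1n\sum_i(1+\phi_i)(\ell x_i-\psi(x_i))|$. Since $|\ell y-\psi(y)|\le(\ell y)^2/\theta$, this is at most $2(g^2+\ell^2r^2)/\theta$.

If $|g|>\theta/2$, the left side is at most $2\theta+\ell r\le3\theta+\ell^2r^2/\theta$, and $3\theta\le12g^2/\theta$. This proves (11).

Now sum over $l\in J$, divide by $\sqrt{|J|}$, and average. The process $y^t=w^\top\nabla f(\bar x^t)$ has $y^0=0$ and $|y|_T\le\mathcal E_T$. Therefore
$$\ell\langle\pi(X)\rangle\le\frac{4\mathcal E_T}{\eta\ell T}+2\mathcal E_T+\frac{24}A\big(\mathcal E_T^2+\ell^2\|X_\perp\|_T^2\big)\le6\mathcal E_T+C\kappa^2A.$$
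For small $c_0$, the last term is at most $\kappa A/16$. Comparison with (10) finishes the proof. ∎

### B.5 Proof of Theorem 4.1

Set $\ell=\min\{L/2,\,c_0\delta/\eta\}$. Then
$$c_0\min\{1,\eta L/\delta\}\le\kappa\le c_0,$$
and the hypothesis on $T$ gives $\eta\ell T\ge1$. It remains to verify the other hypotheses of Lemma B.4 with $A=\Omega(\zeta)$.

#### Part (a): top-$k$

Use only $d'=\lfloor c_0d/4\rfloor$ coordinates, and put $a=k/d'$. For small $\alpha_0$ we have $d'\ge8k$ and $4\alpha/c_0\le a\le8\alpha/c_0$. In particular $\beta\le c_0a$. On these coordinates, top-$k$ lies in $\mathcal N_a$.

Choose $4k$ of them as decoys, and let $J$ consist of the other $d'-4k\ge d'/2$. Give each decoy independent Gaussian noise whose standard deviation after batching is $\tau=s/(2\sqrt k)$. Take $p_i=0$ and $\theta=\tau/12$. Then
$$\frac s{34\sqrt a}\le A\le\frac s{24\sqrt a}.$$
So hypothesis 1 holds, $A=\Omega(\zeta)$, and $\|\nabla f_i(x)\|\le3A\le\zeta$.

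Suppose the rows $J$ of $G^0,\dots,G^t$ vanish. By (3), each signal entry of $V^{t+1}-G^t$ has magnitude at most $3\theta=\tau/4$. Given the past, a client's decoy entries are independent Gaussians of variance $\tau^2$. Whatever their means, each exceeds $\tau/4$ in magnitude with probability at least $3/4$.

By Hoeffding's inequality, at least $k$ of them do so, except with probability $e^{-2k}$. In that case the client sends no signal entry. Hence $\mathbb P(\mathcal B^c)\le nTe^{-2k}\le c_0^2$, and Lemma B.4 applies. ∎

#### Part (b): a general contractive compressor

**Step 1: the instance and the compressor.** Put
$$a=4\alpha/c_0,\qquad R=\frac1{100a},\qquad A=\theta=sR.$$
Take $\alpha_0$ so small that $R\ge200$. There is one signal coordinate, followed by $m$ decoys and one starter coordinate. The decoys carry independent Gaussian noise with standard deviation $\tau=s/\sqrt m$ after batching.

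The vectors $p_i$ are supported on the starter coordinate and satisfy $4A\le\|p_i\|\le8A$. To make them sum to zero, use pairs $\pm4A$ and, if $n$ is odd, one triple $(4A,4A,-8A)$.

Let $\mathrm{sq}$ be the $R$-periodic function equal to $1$ on $[0,R/2)$ and to $-1$ on $[-R/2,0)$, applied entrywise. For $x=(x_{\rm sig},x_{\rm dec},x_{\rm st})$, define
$$r(x)=\big(x_{\rm sig},\,-\tau R\,\mathrm{sq}(x_{\rm dec}/\tau),\,0\big),\qquad
\mathcal C(x)=\begin{cases}x-r(x)&\text{if }\|r(x)\|^2\le(1-a)\|x\|^2,\\ x&\text{otherwise.}\end{cases}$$
By construction $\mathcal C\in\mathcal A_a\subset\mathcal A_\alpha$. Its noise level in $\mathcal A_a$ is $s/a=100A$. Also $\|\nabla f_i(x)\|\le9A\le\zeta$, $A=\Omega(\zeta)$ and $\beta\le c_0a$. Only hypothesis 3 remains.

The first branch of $\mathcal C$ sends nothing in the signal coordinate. We have $\|r(x)\|^2=x_{\rm sig}^2+A^2$ and $(1-a)(1+25a)\ge1+9a$. So this branch is taken whenever
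$$|x_{\rm sig}|\le3A\qquad\text{and}\qquad\|x_{\rm dec}\|^2+x_{\rm st}^2\ge(1+25a)A^2.\tag{12}$$

**Step 2: a reference process.** Consider the process in which all tracker messages use the first branch. Its decoy rows do not depend on $X^t$, and they are independent and identically distributed. Measured in units of $\tau$, their law does not depend on $m$. Since $W$ is circulant, this law is invariant under cyclic shifts of the clients.

Fix one decoy row and use these units. Write $v^t,u^t,g^t,\xi^t$ for the corresponding rows of $V^t,U^t,G^t,\Xi^t$. For $t\ge1$, let $y^t=v^t-g^{t-1}$ be the compressor input, and let $e^t=v^t-g^t=-R\,\mathrm{sq}(y^t)$. Then
$$y^1=\xi^1,\qquad y^{t+1}=e^t+\xi^{t+1}-\xi^t-g^t\Gamma.\tag{13}$$

We first bound the mixing term. We have $g^t=u^t+\xi^t-e^t$, $u^1=0$ and $u^{t+1}=u^t-g^t\Gamma$. Hence
$$g^t\Gamma=(\xi^t-e^t)\Gamma-\sum_{j=1}^{t-1}(\xi^j-e^j)\Gamma^2(I-\Gamma)^{t-1-j}.$$
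The operator norm of $\Gamma^2(I-\Gamma)^j$ is at most $\min\{\beta^2,j^{-2}\}$, and these bounds sum over $j\ge0$ to at most $3\beta$. Each entry of $\xi^j-e^j$ has $L^2$ norm at most $R+1$. By cyclic symmetry, every client $i$ satisfies
$$\big(\mathbb E(g^t\Gamma)_i^2\big)^{1/2}\le4\beta(R+1)\le c_0.\tag{14}$$

**Step 3: the noise pays for the contraction.** Since $e_i^{t-1}=\pm R$, periodicity and (13) give $\mathrm{sq}(y_i^t)=\mathrm{sq}(\xi_i^t-z)$. Here $z=0$ if $t=1$, and $z=\xi_i^{t-1}+(g^{t-1}\Gamma)_i$ otherwise. The variable $z$ is independent of $\xi_i^t$, and $\mathbb Ez^2\le2$. Gaussian integration and Jensen's inequality give
$$\mathbb E[\xi_i^t\operatorname{sign}(\xi_i^t-z)]=\sqrt{2/\pi}\;\mathbb E\exp(-z^2/2)\ge\sqrt{2/\pi}\,\exp(-1)>0.29.$$
Almost surely, $\mathrm{sq}$ and $\operatorname{sign}$ agree at $\xi_i^t-z$ unless $|\xi_i^t-z|\ge R/2$. That event has probability at most $12/R^2$. By Cauchy–Schwarz,
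$$\mathbb E[\xi_i^t\,\mathrm{sq}(y_i^t)]\ge0.29-7/R\ge1/4.$$
Square (13), and use (14) and the independence of $\xi^{t+1}$ from the past. For $t\ge1$,
$$\mathbb E(y_i^{t+1})^2\ge R^2+2R\,\mathbb E[\xi_i^t\,\mathrm{sq}(y_i^t)]-2c_0R>R^2+R/4=(1+25a)R^2.$$

Apply the law of large numbers to the $m$ rows, for each of the finitely many pairs $(i,t)$. If $m$ is large, then with probability at least $1-c_0^2$, every tracker input at times $2,\dots,T$ satisfies
$$\|x_{\rm dec}\|^2\ge(1+25a)m\tau^2R^2=(1+25a)A^2.$$

**Step 4: BEER follows the reference process.** Drive both processes with the same noise, and work on the event from Step 3. At time $1$, the starter coordinate has magnitude at least $4A$, so the second condition in (12) holds. At later times it holds by Step 3, as long as the processes agree.

While they agree, the signal row of $G^t$ is zero. By (3), the signal input is then a partial derivative of $f_i$, so the first condition in (12) holds too. By induction, the processes agree up to time $T$ and $\mathcal B$ occurs. Lemma B.4 applies. ∎

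### B.6 Proof of Proposition 4.4

Choose $\varphi$ with $\Gamma\varphi=\beta\varphi$ and no zero entry, by taking a generic phase $\vartheta$ in Section B.1. Let
$$m=\lfloor2/\beta\rfloor+1,\qquad q=(m\beta-1)^{1/m}>1.$$
Then $mk\le d$. If $m\ge2$, we have $q^m\le1+\frac2{m-1}<(\frac m{m-1})^m$. Hence $jq^{-j}$ is strictly increasing on $\{1,\dots,m\}$.

Use $m$ groups of $k$ coordinates, with no noise elsewhere. Consider the schedule in which every tracker message at time $t\ge1$ consists of group $t\bmod m$. Under this schedule, a row sent at time $t$ satisfies, for $1\le j\le m$,
$$v^{t+j}-g^{t+j-1}=-j\,g^t\Gamma+\xi^{t+j}-\xi^t,\qquad g^{t+m}=g^t(I-m\Gamma)+\xi^{t+m}-\xi^t.\tag{15}$$

We first prescribe a noise sequence, starting with $\Xi^0=0$. For $1\le t\le2m$, choose the noise in the unscheduled groups so that their compressor inputs vanish. In each row of the scheduled group, take $\xi^t=hq^t\varphi^\top$ if $t\le m$, and $\xi^t=0$ otherwise, where $h>0$. The scheduled inputs are nonzero, so top-$k$ follows the schedule. For $m<t\le2m$, the updated entries of $G^t$ have magnitude $h'q^t|\varphi_i|$, where $h'=m\beta hq^{-m}$.

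Let the noise vanish after time $2m$. By (15), the group sent $j$ rounds before time $t$ has inputs of magnitude $j\beta h'q^{t-j}|\varphi_i|$. The choice $j=m$ exceeds all others by a fixed multiple of $q^t$. So the schedule persists, and the updated entries keep magnitude $h'q^t|\varphi_i|$.

Now let each sample of client $i$ be uniform on the finite set consisting of $0$, its $2m$ prescribed noise vectors, and their negatives. This noise is bounded and unbiased, and its variance is at most $\sigma^2$ for small $h$. For any $t_1\ge 2m$, with positive probability all samples follow the prescribed sequence up to time $t_1$.

The operator norm of $I-m\Gamma$ is $q^m$. By (15), while the schedule holds, the noise after time $t_1$ changes the inputs and updated entries at time $t$ by at most $Kq^{t-t_1}$, with $K$ independent of $t$ and $t_1$. For large $t_1$, this is less than half of both the margin and the size of the updated entries. By induction, the schedule then holds forever, and $\|V^t\|$ grows at least like $q^t$.

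Finally, each entry of $H^t$ is a current or past entry of $X$, and $\eta V^t=X^t-X^{t+1}-H^t\Gamma$. Hence $(X^t)$ is unbounded. ∎

### B.7 Proof of Theorem 4.5

**Step 1: the upper bound.** Take $\gamma=\alpha/(16\nu_n)$, so that $\delta=\alpha/(16\chi)$. By the upper limit on $B$, whenever $\eta L\le\delta/16$,
$$\Big(\frac{\eta L}\delta\Big)^2\frac{B^2}{\delta T}\le\frac\Delta{\eta T}+16\Big(\frac{\eta L\zeta}\delta\Big)^2.$$
Theorem 4.3 then gives $\mathcal E_T^2=O(\mathcal R_T)$ for
$$\eta=\min\Big\{\frac\delta{16L},\ \sqrt{\frac{n\Delta}{Ls^2T}},\ \Big(\frac{\Delta\delta^2}{L^2\zeta^2T}\Big)^{1/3}\Big\}.$$

For the lower bound, fix $\eta$ and $\gamma$ with $\beta\le4\alpha$, and let $\mathcal M$ be the supremum of $\mathcal E_T^2$. The condition $\mathcal R_T\le L\Delta$ implies $T\ge\chi/\alpha$. Steps 2 and 3 use a single coordinate, on which top-$k$ is exact. In case (b), they use the identity compressor.

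**Step 2: the two terms shared with SGD.** If all $f_i$ are the same quadratic, (4) shows that $\bar x^t$ follows ordinary SGD.

First take $f_i(x)=\frac\mu2(x-\sqrt{\Delta/\mu})^2$ with $\mu=\min\{L,1/(2\eta T)\}$ and no noise. Then $|f'(\bar x^t)|^2\ge\mu\Delta/4$ for all $t<T$, so
$$\mathcal M\ge cL\Delta\min\{1,1/(\eta LT)\}.\tag{16}$$
Next take $f_i(x)=Lx^2/2$ with noise of variance $\sigma^2$. Then
$$\mathbb E|f'(\bar x^t)|^2=\frac{\eta^2L^2s^2}n\sum_{j<t}(1-\eta L)^{2j}.$$
If $\eta LT\ge1$ and $t\ge T/2$, the sum is at least $c/(\eta L)$. Hence
$$\mathcal M\ge c\,\eta Ls^2/n\qquad\text{whenever }\eta LT\ge1.\tag{17}$$

**Step 3: the network term.** We show that
$$\mathcal M\ge cL\Delta\min\{1,1/(\delta T)\}.\tag{18}$$
Put $N=\min\{T,\lfloor1/(2\delta)\rfloor\}$. Then $(1-\delta)^N\ge1/2$, and $N\ge3$ for small $\alpha_0$. It suffices to prove $\mathcal M\ge cL\Delta N/T$. If $\eta LN\le1$, this follows from (16).

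Otherwise set $\ell=1/(64\eta N)\le L/64$ and $A=\sqrt{L\Delta}$. Use the noiseless functions
$$f_i(x)=\tfrac\ell2(1+\phi_i)x^2-A\phi_ix.$$
Here $H^t=X^t$ for all $t$, and $G^t=V^t$ for $t\ge1$. With $D^t=\nabla F(X^{t+1})-\nabla F(X^t)$, unrolling the tracker gives, for $t<N$,
$$\frac1{\sqrt n}\big\|V^t+A(1-\delta)^{\max\{t-1,0\}}\phi^\top\big\|\le N\|D\|_N\le2\ell N\|\dot X\|_N\le\frac{\|V\|_N}{16}.$$
The last step uses (6) with $E=0$. It follows that $\|V\|_N\le2A$, so the left side is at most $A/8$.

Write $\pi(Z)=Z\phi/n$. By (5), $\pi(V^t)\le-A/4+A/8=-A/8$. We also have
$$\pi(X^{t+1})=(1-\delta)\pi(X^t)-\eta\pi(V^t),\qquad\bar x^{t+1}=(1-\eta\ell)\bar x^t-\eta\ell\,\pi(X^t).$$
The first recursion gives $\pi(X^t)\ge\eta At/16$. The second then gives
$$|f'(\bar x^t)|=\ell|\bar x^t|\ge\eta^2\ell^2A\,t(t-1)/64.$$
The squares sum over $t<N$ to at least $cA^2N$. This proves (18).

**Step 4: combining the bounds.** If $T<C(\frac1{\eta L}+\frac1\delta)$, then (16) or (18) gives $\mathcal M\ge cL\Delta\ge c\mathcal R_T$.

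Otherwise (17) and Theorem 4.1 both apply. The instance of Theorem 4.1 is admissible because $B\ge\zeta$. With $\lambda=\min\{1,\eta L/\delta\}$,
$$\mathcal M\ge c\Big(\frac\Delta{\eta T}+\frac{\eta Ls^2}n+\frac{L\Delta}{\lambda\delta T}+\lambda^2\zeta^2\Big).$$
By the inequality of arithmetic and geometric means, the first two terms sum to at least $\sqrt{L\Delta s^2/(nT)}$, and the last two sum to at least $(L\Delta\zeta/(\delta T))^{2/3}$. The third term alone is at least $L\Delta/(\delta T)$. Since $\delta\le4\alpha/\chi$, we conclude that $\mathcal M\ge c\mathcal R_T$. ∎
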